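# THE PRICE OF LEARNING AN IMPORTANCE SAMPLER FOR GAUSSIAN RARE EVENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning techniques for rare event simulation aim to match the best member of a parametric family after a short presimulation. We determine what this costs for standard Gaussian inputs and a black-box score with no atoms below the threshold, counting effort in evaluations of the score. Let the probability be about $e^{-L}$. Suppose that at every level some mean shift has relative second moment at most $\kappa\sqrt{\pi L}$, with $\kappa>1$ fixed. In dimension $L^{2/3}\ll d\le e^{\sqrt L}$, the best worst-case relative second moment of any sampler learned with polynomial effort is $\exp\{(\frac32+o(1))(2L\log^2\kappa)^{1/3}\}$. Reducing it to $O(\sqrt L)$ takes effort $\exp\{(8+o(1))(L^2\log\kappa)^{1/3}\}$. For a related family with bounded relative error at every level, probabilistic bounded relative error takes effort $\exp\{\Theta(L^{2/3})\}$ in these dimensions. Polynomial effort suffices if a relative moment of order above two is also bounded. The cube-root barrier extends to all unbiased estimators, but not to biased ones.

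## 1 INTRODUCTION

Importance sampling (IS) is often applied to models that can be run but not analyzed. One then chooses a parametric family and tunes it in a presimulation, usually by the cross-entropy (CE) method (Rubinstein and Kroese 2004) or by variance minimization (Chan, Glynn, and Kroese 2011). The variance of the resulting estimator is random. Tuffin and Ridder (2012) therefore introduced *probabilistic bounded relative error* (P-BRE). They showed that it holds when the family has a member with bounded relative error (BRE) and the learned density dominates that member up to a constant. Their Remark 2 leaves aside the presimulation effort that this requires.

Several obstacles are known. A secondary part of the event can ruin the variance of a natural change of measure (Glasserman and Wang 1997), and black-box methods can miss such a part without warning (Arief et al. 2021). The variance is hard to certify from output (Chatterjee and Diaconis 2018; arXiv:2612.08027), and it can overstate the sample size really needed (Bai et al. 2024). Sample sizes for high-dimensional CE are studied by Beh, Shadmi, and Simatos (2023) and Beh, Morio, and Simatos (2025). To our knowledge, no previous result determines the variance that the *best possible* learner can reach when the family is adequate at every intermediate level.

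We settle this for Gaussian mean shifts, in the model of Section 2. There are three results.

- We find the worst-case trade-off between presimulation effort and variance, including the leading constants in the exponent. The learner may output any probability measure.
- For a variant of the family that has BRE, we find the order of the logarithm of the effort needed for P-BRE when $d\gg(\log L)^2$. The effort is stretched exponential in $L$. It becomes polynomial under any higher relative moment bound in the sense of L'Ecuyer et al. (2010).
- We show that the barrier concerns every unbiased black-box estimator, including unbiased splitting methods.

Section 2 sets up the model and Section 3 states the results. Section 4 proves the lower bounds. Section 5 analyzes the presimulation, and Section 6 constructs samplers that attain the bounds.

## 2 BLACK-BOX MODEL AND PARAMETRIC FAMILIES

Let $X$ have the standard Gaussian law $\mathbb P$ on $\mathbb R^d$, with density $\varphi$. Write $\varphi_\theta(x)=\varphi(x-\theta)$, and $\bar\Phi$ for the one-dimensional Gaussian tail.

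A *problem* consists of a Borel score $S$ and a threshold $\gamma$. Put $A_t=\{S\ge t\}$, $A=A_\gamma$ and $\mu=\mathbb P(A)$. The rarity parameter is $L\to\infty$, and $R=\sqrt{2L}$. We assume throughout that

$$|\log(1/\mu)-L|\le1,\qquad 3\le d\le e^{\sqrt L},\qquad S(X)\text{ has no atom below }\gamma.$$

Let $\nu_t=\mathbb P(\cdot\mid A_t)$ be the zero-variance measure at level $t$. The relative second moment of IS with a measure $Q$ is

$$M_t(Q)=\int\frac{d\nu_t}{dQ}\,d\nu_t=1+\mathrm{RE}^2,$$

where RE is the relative error. We set $M_t(Q)=\infty$ unless $\nu_t\ll Q$. We drop the index when $t=\gamma$, and we identify measures with their densities. Constants $c,C>0$ may depend on the fixed parameters of a statement, but not on $L$, $d$, the budget or the problem. All statements are for sufficiently large $L$.

**Example 1** For $S(x)=x_1$, the shift to the dominating point gives

$$M_t(\varphi_{te_1})=\frac{e^{t^2}\bar\Phi(2t)}{\bar\Phi(t)^2}\sim t\sqrt{\pi/2}\qquad(t\to\infty).\tag{1}$$

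At the target level this is $(1+o(1))\sqrt{\pi L}$. To obtain BRE, one must put more mass near the boundary. We use the *peaked shifts*

$$\tilde\varphi_\theta(x)\propto\big(1+|\theta|e^{-|\langle\theta,x-\theta\rangle|}\big)\varphi_\theta(x).$$

The normalizing constant lies in $[1,2]$, so

$$\tfrac12\varphi_\theta\le\tilde\varphi_\theta\le(1+|\theta|)\varphi_\theta.\tag{2}$$

**Definition 1** A problem belongs to $\mathcal S(\kappa)$ if, for every $t\le\gamma$, some $\theta$ satisfies $M_t(\varphi_\theta)\le\kappa\sqrt{\pi L}$. It belongs to $\mathcal B(K)$ if, for every $t\le\gamma$, some $\theta$ satisfies $M_t(\tilde\varphi_\theta)\le K$.

**Definition 2** A *learner with budget $n$* knows $d$, $L$, $\gamma$ and the class. It evaluates $S$ at no more than $n$ points, chosen adaptively and possibly at random. It then outputs an arbitrary probability measure $\widehat Q$. We write $\overline{\mathbb P}$ and $\overline{\mathbb E}$ for probability and expectation over this presimulation.

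Following Tuffin and Ridder (2012), *weak P-BRE* means that $M(\widehat Q)$ is bounded in probability as $L\to\infty$. *Bounded square relative error in expectation* means that $\overline{\mathbb E}M(\widehat Q)=O(1)$. The second property implies the first, as does their strong P-BRE.

## 3 THE TRADE-OFF BETWEEN EFFORT AND VARIANCE

With $k=d-2$, define

$$a(z)=\sqrt{k(1-e^{-2z/k})},\qquad \Psi_r(b)=\max_{z\ge b}\Big\{r\,a(z)-\frac{z^2}{16L}\Big\}.$$

**Theorem 1** Fix $\kappa>1$ and $0<r_1<\sqrt{\log\kappa}<r_2$.

(a) For every learner with budget $n\ge1$, some problem in $\mathcal S(\kappa)$ satisfies
$$\overline{\mathbb P}\Big(M(\widehat Q)\ge L^{-C}e^{\Psi_{r_1}(\log n)}\Big)\ge1-2/L.$$

(b) For every $n\ge(dL)^C$, some learner with budget $n$ satisfies, on all of $\mathcal S(\kappa)$,
$$\overline{\mathbb E}M(\widehat Q)\le C\sqrt L\,\Big(1+e^{\Psi_{r_2}(\log n)}\Big).$$

Suppose that $d\gg L^{2/3}$. Then $a(z)\sim\sqrt{2z}$ for $z=O(L^{2/3})$. The function $r\sqrt{2z}-z^2/(16L)$ has maximum $\frac32(2r^4L)^{1/3}$, and its positive zero is $8(rL)^{2/3}$. This has two consequences.

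- With a sufficiently large budget polynomial in $d$ and $L$, the optimal worst-case second moment is $\exp\{(\frac32+o(1))(2L\log^2\kappa)^{1/3}\}$.
- The budget needed for a second moment polynomial in $L$ is $\exp\{(8+o(1))(L^2\log\kappa)^{1/3}\}$. Such a budget already gives $O(\sqrt L)$.

If instead $(\log L)^2\ll d\ll L^{2/3}$, the optimal second moment at polynomial budget is $\exp\{(1+o(1))\sqrt{d\log\kappa}\}$. To see this, take $\max(d,\log n)\ll z\ll\sqrt L\,d^{1/4}$.

**Theorem 2** There is an absolute constant $K_0$ such that the following holds for each fixed $K\ge K_0$. Assume $d/(\log L)^2\to\infty$, and put $\omega=\min(\sqrt d,L^{1/3})$.

(a) If $\log n\le c\sqrt{L\omega}$, every learner with budget $n$ has $\overline{\mathbb P}(M(\widehat Q)\ge e^{c\omega})\ge1-2/L$ on some problem in $\mathcal B(K)$. In particular, weak P-BRE fails.

(b) If $\log n\ge C\sqrt{L\omega}$, some learner with budget $n$ has $\overline{\mathbb E}M(\widehat Q)\le C$ on all of $\mathcal B(K)$.

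(c) Fix $\beta>0$. Budget $(dL)^C$ suffices for $\overline{\mathbb E}M(\widehat Q)\le C$ on those problems of $\mathcal B(K)$ for which some $\theta$ satisfies $\int(d\nu/d\tilde\varphi_\theta)^{1+\beta}d\nu\le K$.

The integral in (c) is the relative moment of order $2+\beta$ of the IS estimator.

**Theorem 3** Let $\kappa,r_1,r_2$ be as in Theorem 1. Suppose that, on every problem of $\mathcal S(\kappa)$, an algorithm makes at most $n\ge1$ evaluations in expectation and returns an unbiased estimate of $\mu$ with relative variance at most $V$. Then
$$n(1+V)\ge L^{-C}e^{\Psi_{r_1}(0)}.$$
Conversely, $V\le1$ is attainable with $(dL)^C+C\sqrt L\,e^{\Psi_{r_2}(0)}$ evaluations. If bias is allowed, $(dL)^C$ evaluations give $|\hat\mu/\mu-1|\le1/L$ with probability at least $1-e^{-2L}$.

**Remark 1** Only evaluations of $S$ are counted. The learners in Theorems 1(b) and 2(b) search a set whose size is exponential in $d$. The learner in Theorem 2(c) needs no such search. Neither does the one in Remark 2 below, whose exponent has the optimal order at polynomial budget when $d\gg(\log L)^2$.

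## 4 LOWER BOUNDS FROM A HIDDEN FAILURE MODE

Let $e$ be uniform on the unit sphere of $\mathbb R^{d-1}$. For any unit vector $u$ in that space,

$$\frac{e^{-z}}{4d}\le\Pr\big(\sqrt k\langle e,u\rangle\ge a(z)\big)\le e^{-z}.\tag{3}$$

Indeed, $\langle e,u\rangle$ has density $c_k(1-x^2)^{k/2-1}$ with $c_k\ge1/\pi$. Integrate it over $[t,1]$, where $t=a(z)/\sqrt k$. Inserting a factor $x$ gives the lower bound. The substitution $1-x^2=(1-t^2)(1-w^2)$, for which $w\le x$, gives the upper bound.

We add a small second component to a half-space. Hiding a perturbation from the queries is a standard method in information-based complexity (Traub, Wasilkowski, and Woźniakowski 1988). Here we place it so that a bounded change of the shift makes it harmless, while the direction of that change cannot be found.

**Proposition 1** Fix $0<r_1<r$, and let $b\ge0$ satisfy $\Psi_{r_1}(b)>0$. Let $\bar\Phi(\gamma)=e^{-L}$. There are sets $H_e\subset\{x_1<\gamma\}$ of common probability $\delta e^{-L}$, with $\delta=o(1)$, and a number $\sigma\le e^{-b-3\sqrt L}$, such that:

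(i) each point belongs to $H_e$ with probability at most $\sigma$ when $e$ is uniform;

(ii) $\delta^2/\sigma\ge cL^{-2}e^{\Psi_{r_1}(b)}$;

(iii) the score $S_e$, equal to $\gamma$ on $H_e$ and to $x_1$ elsewhere, belongs to $\mathcal S(\kappa)$ if $r^2<\log\kappa$, and to $\mathcal B(K_0)$ if $r=1$.

*Proof.* Let $z_1\ge b$ attain $\Psi_{r_1}(b)$. Since $a(z)\le\sqrt{2z}$, positivity gives $z_1=O(L^{2/3})$. Put $z=z_1+3\sqrt L$ and $a=a(z)$. Let $\sigma=e^{-z'}$ be the probability in (3), so that $z\le z'\le z+2\sqrt L$. Let $s$ be the smaller root of

$$2Rs-s^2/2=z'+ra-\log L.\tag{4}$$

Then $s=(1+o(1))z'/(2R)$, and $1\le s=O(L^{1/6})$. Writing $x=(x_1,y)$, set

$$H_e=\big\{R-s\le x_1\le R-s+1/R,\quad |y|\ge\sqrt k,\quad \sqrt k\langle e,y/|y|\rangle\ge a\big\}.$$

This set lies in $\{x_1<\gamma\}$ because $\gamma=R-o(1)$. Property (i) is immediate. The three conditions are independent under $\mathbb P$, and the second has probability bounded below. Hence

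$$\delta\asymp R^{-1}e^{Rs-s^2/2-z'}=o(1),\qquad \delta^2/\sigma\asymp L^{-2}e^{ra-s^2/2}.$$

Now $a\ge a(z_1)$ and $s^2/2\le(r/r_1)z_1^2/(16L)+C$. Thus $ra-s^2/2\ge\Psi_{r_1}(b)-C$, which proves (ii).

For (iii), let $0\le t\le\gamma$ and take $\theta=(t,re)$. We have $\mathbb P(A_t)\ge\bar\Phi(t)\ge ce^{-t^2/2}/(1+t)$. On $H_e$, $x_1\ge R-s$ and $\langle e,y\rangle\ge a$. So $H_e$ contributes to $M_t(\varphi_\theta)$ at most

$$CL\,\delta e^{-L}\exp\{3t^2/2-t(R-s)-ra\}\le CL\,\delta e^{Rs-ra}\le CL^{-1/2}.$$

The first inequality uses convexity in $t\in[0,R]$, and the second uses (4). By (1), the half-space $\{x_1\ge t\}$ contributes at most $(1+o(1))e^{r^2}\sqrt{\pi L}$. For $t<0$, the choice $\theta=(0,re)$ gives $M_t\le4e^{r^2}$. This proves membership in $\mathcal S(\kappa)$.

Now take $r=1$ and use peaked shifts. By (2), the bounds for $H_e$ and for $t<0$ at most double. On $\{x_1\ge t\}$, the quantity $\xi=\langle\theta,x-\theta\rangle$ is at least $\langle e,y\rangle-1$. Therefore

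$$\frac{\varphi}{\tilde\varphi_\theta}\le\frac{2e^{-|\theta|^2/2}}{|\theta|}e^{|\xi|-\xi}\le C\bar\Phi(t)e^{2|\langle e,y\rangle-1|}.$$

The half-space thus contributes at most an absolute constant. □

*Proof of Theorem 1(a).* We may assume $\Psi_{r_1}(\log n)>0$, since $M\ge1$. Apply Proposition 1 with $b=\log n$ and $r_1<r<\sqrt{\log\kappa}$.

Run the learner on $S_0(x)=x_1$, obtaining $Q_0$, and draw $e$ independently. Except with probability $n\sigma\le1/L$, no query lies in $H_e$. In that case the run on $S_e$ with the same random numbers also returns $Q_0$. By Markov's inequality, $Q_0(H_e)\le L\sigma$ except with probability $1/L$. When both events hold, Cauchy–Schwarz gives, for the problem $S_e$,

$$M(Q_0)\ge\frac{\nu(H_e)^2}{Q_0(H_e)}\ge\frac{\delta^2}{4L\sigma}.$$

Some fixed $e$ retains the probability bound $1-2/L$, and (ii) concludes. □

*Proof of Theorem 2(a).* The same argument applies to $\mathcal B(K)$, with $r=1$ and $r_1=1/2$. It remains to estimate $\Psi$.

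We have $\min(z,d)/6\le a(z)^2\le2\min(z,d)$. Let $z=\tau\sqrt{L\omega}$, so that $z^2/(16L)=\tau^2\omega/16$. The quantity $\min(z,d)$ is at least $\tau\omega^2$ when $\tau\le1$, and at most $\tau\omega^2$ when $\tau\ge1$. Hence, for each fixed $r>0$ and suitable $c,C$,

$$\Psi_r(c\sqrt{L\omega})\ge2c\omega,\qquad \Psi_r(C\sqrt{L\omega})\le-\omega.\tag{5}$$

Since $\omega/\log L\to\infty$, the first inequality proves the claim. □

*Proof of the lower bound in Theorem 3.* We use a two-point argument in the manner of Chapman and Robbins (1951). Apply Proposition 1 with $b=0$ and $r_1<r<\sqrt{\log\kappa}$. If $n\sigma>1/2$, then $n\ge\delta^2/(2\sigma)$ and we are done.

Otherwise, choose $e$ so that the event $E$ that the run on $S_0$ queries $H_e$ has probability at most $n\sigma$. Both $S_0$ and $S_e$ belong to $\mathcal S(\kappa)$. Their coupled outputs $Y_0,Y_e$ agree outside $E$, so their means $\mu_0,\mu_e$ satisfy

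$$(\mu_e-\mu_0)(1-\overline{\mathbb P}(E))=\overline{\mathbb E}[Y_e-\mu_e;E]-\overline{\mathbb E}[Y_0-\mu_0;E]\le(\mu_e+\mu_0)\sqrt{Vn\sigma}.$$

It follows that $nV\ge\delta^2/(36\sigma)$. □

In high dimension, the obstruction to learning does not rely on a discontinuous score.

**Proposition 2** If $d\ge L^2$, Theorem 1(a) holds within the 6-Lipschitz scores, even if each evaluation also returns the gradient where it exists.

*Proof.* Use only $\lceil L^2\rceil$ coordinates. This changes $a(z)$ by a factor $1+o(1)$ for $z=O(L^{2/3})$. In Proposition 1, take $z=(1+\eta)z_1+3\sqrt L$ for a small fixed $\eta>0$. Replace the right side of (4) by $a^2/2+ra-2\log L$. Since $z'=a^2/2+O(\log L)$, property (ii) persists with $L^{-C}$ in place of $L^{-2}$. Set

$$S_e(x)=\max\{x_1,\ \gamma-6\operatorname{dist}(x,H_e)\}.$$

Where the second term attains the maximum, $\operatorname{dist}(x,H_e)\le s/5$, and hence $\sqrt k\langle e,y/|y|\rangle\ge a-s$. Since $s=o(a)$, (3) shows that a query lands there with probability at most $e^{-(1-o(1))z}\le1/(nL)$.

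It remains to check membership in $\mathcal S(\kappa)$. There are no atoms below $\gamma$, because positive level sets of a distance function are null. At level $t=\gamma-6\tau\ge0$, the added component lies in $\{x_1\ge R-s-\tau,\ \langle e,y\rangle\ge a-\tau\}$. For $\theta=(t,re)$, it contributes at most

$$CL\exp\{2t^2-(t+R-s-\tau)^2/2-(a+r)^2/2+(a+r)\tau\}.$$

Since $6\tau\le R-t\le R$, expanding the squares bounds the first two terms of the exponent by $2Rs-s^2/2-R\tau$. As $a+r\le R$, the contribution is $O(1/L)$. The rest of the proof is unchanged. □

## 5 LOCATING THE PARAMETER BY PRESIMULATION

### 5.1 Consequences of the Second Moment Bound

Let $m_t$ be the mean of $\nu_t$, and put $\Delta_t=\log(1/\mathbb P(A_t))-|m_t|^2/2$. This is the Kullback–Leibler divergence of $\nu_t$ from $\varphi_{m_t}$, so $\Delta_t\ge0$. Jensen's inequality gives

$$\log M_t(\varphi_\theta)\ge\Delta_t+|\theta-m_t|^2/2.\tag{6}$$

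By (2) and (6), $M_t(\tilde\varphi_\theta)\le K$ forces $1+|\theta|\le2\sqrt L$. Thus $\mathcal B(K)\subset\mathcal S(2K)$, with the same parameters.

From now on, the problem is in $\mathcal S(\kappa)$, and $\theta^*$ satisfies $M(\varphi_{\theta^*})\le\kappa\sqrt{\pi L}$. Among events of probability $\mu=\bar\Phi(\gamma')$, half-spaces maximize $|m|$. Hence $|m|\le\gamma'+1/\gamma'$, and $\Delta\ge\frac12\log L-C$. With (6), this yields

$$|\theta^*-m|\le C,\qquad |m|=R+o(1).\tag{7}$$

Define the normalized weights

$$W_\theta(x)=\frac{\exp(-\langle\theta,x\rangle+|\theta|^2/2)}{2\sqrt{\pi L}\,\mu},$$

so that $\mathbb E_\nu W_{\theta^*}\le\kappa/2$. Uniformly in $\theta$ and $0<\lambda\le L$,

$$\nu(W_\theta\le\lambda)\le\mu^{-1}\mathbb P(W_\theta\le\lambda)\le(1+o(1))\lambda.\tag{8}$$

To see this, put $\Lambda=-\log(2\sqrt{\pi L}\mu\lambda)\ge(1-o(1))L$. The event is $\{\langle\theta,x\rangle\ge|\theta|^2/2+\Lambda\}$. Its distance from the origin is at least $\sqrt{2\Lambda}$, so its probability is at most $e^{-\Lambda}/(2\sqrt{\pi\Lambda})$.

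Finally, let $|\zeta-\theta^*|\le C$, and fix an integer $j\ge1$. The point $\theta'=\theta^*+j(\theta^*-\zeta)$ satisfies

$$W_{\theta'}=W_{\theta^*}^{j+1}W_\zeta^{-j}e^{j(j+1)|\theta^*-\zeta|^2/2}.$$

Applying (8) to $\theta'$ gives, for all $T,T'>0$,

$$\nu(W_\zeta>T)\le\nu(W_{\theta^*}>T')+C_j(T')^{j+1}T^{-j}.\tag{9}$$

### 5.2 Cross-Entropy Stage

We amplify estimates by the usual median device. If an estimate falls in a prescribed interval with probability at least $0.9$, we take the median of $C(L+d\log(dL))$ independent copies. By Hoeffding's inequality, $(dL)^{O(d)}$ such medians are then simultaneously correct, except with probability $e^{-2L}$.

**Proposition 3** With $(dL)^C$ evaluations, one can obtain $\hat m$ and $\hat\mu$ such that $|\hat m-m|\le1$ and $|\hat\mu/\mu-1|\le1/L$, except with probability $e^{-2L}$.

*Proof.* Suppose that $|\zeta-m_t|\le1$, and put $w=d\nu_t/d\varphi_\zeta$. Choose $\theta$ with $M_t(\varphi_\theta)\le L$. By (6), $|\theta-\zeta|\le2\sqrt{\log L}$. Two applications of Cauchy–Schwarz give

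$$\mathbb E_{\varphi_\zeta}w^{3/2}\le M_t(\varphi_\theta)^{1/2}\Big(\mathbb E_{\nu_t}\frac{\varphi_\theta}{\varphi_\zeta}\Big)^{1/2}\le M_t(\varphi_\theta)^{3/4}e^{3|\theta-\zeta|^2/4}\le L^4.$$

If $\mathbb E_{\varphi_\zeta}h^8\le C$, Hölder's inequality then gives $\mathbb E_{\varphi_\zeta}|wh|^{5/4}\le CL^4$. Independent centered variables satisfy $\mathbb E|\sum Y_i|^{5/4}\le2\sum\mathbb E|Y_i|^{5/4}$ (von Bahr and Esseen 1965). We conclude:

(∗) The average of $wh$ over $(dL)^C$ draws from $\varphi_\zeta$ is within $1/(dL)$ of $\mathbb E_{\nu_t}h$, with probability at least $0.99$.

The unknown factor $\mathbb P(A_t)$ in $w$ cancels in ratios. The case $h=1$ estimates that factor.

Start with $t=-\infty$ and $\zeta=0$. Given $(t,\zeta)$, let $t'$ be the largest level not exceeding $\gamma$ whose estimated $\nu_t$-probability is at least $1/2$. Apply (∗) at the true quartiles of $\min(S,\gamma)$ under $\nu_t$. It shows that $t'$ lies between them with probability at least $0.9$, and we amplify this by medians. There are no atoms below $\gamma$. Therefore $\nu_t(A_{t'})\ge1/4$, and either $t'=\gamma$ or $\nu_t(A_{t'})\le3/4$.

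Using fresh draws, estimate each coordinate of

$$m_{t'}-\zeta=\mathbb E_{\nu_t}[X-\zeta;A_{t'}]/\nu_t(A_{t'}).$$

This is the CE update. By (∗) and amplification, each coordinate has error $O(\sqrt L/(dL))\le d^{-1/2}$. The new center is thus within distance one of $m_{t'}$. At most $4L$ rounds reach $\gamma$, and a last use of (∗) gives $\hat\mu$. □

### 5.3 A Short List of Candidates

By (7), $\theta^*$ lies in a ball of constant radius $D$ about $\hat m$. Let $\mathcal G$ be a $(dL)^{-2}$-net of this ball, of size $(dL)^{O(d)}$. Let $\theta^\circ\in\mathcal G$ be nearest to $\theta^*$.

Put $\Omega=\{|x|\le\sqrt d+3\sqrt L\}$. Gaussian concentration gives $\mathbb P(\Omega^c)\le e^{-4L}$. On $\Omega$, we have $\varphi_{\theta^\circ}/\varphi_{\theta^*}=1+o(1)$ and $\tilde\varphi_{\theta^\circ}/\tilde\varphi_{\theta^*}\ge c$.

Section 4 hides the parameter at any distance below $\sqrt{\log\kappa}$. The next result shows that no larger distance is possible, provided that we may keep several candidates.

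**Proposition 4** Fix $r>\sqrt{\log\kappa}$. With $(dL)^C$ further evaluations, one can produce at most $C$ points, one of which is within distance $r$ of $\theta^*$. The additional failure probability is at most $e^{-2L}$.

*Proof.* Choose $\kappa'>\kappa$ and $\sqrt{\log\kappa'}<r''<r'<r$. Let $U$ be uniform on $[0,1]$, and let $Z$ be an independent standard normal variable. Put

$$\psi_\rho(w)=\mathbb E\min(we^{\rho Z+\rho^2/2},B).$$

As $B\to\infty$, $\mathbb E\psi_\rho(U)$ increases to $e^{\rho^2}/2$. By compactness, we can fix $B$ and $\eta>0$ such that

$$\mathbb E\psi_\rho(U)\ge\kappa'/2+\eta\qquad(r''\le\rho\le2D).\tag{10}$$

Let $F(\theta)=\mathbb E_\nu\min(W_\theta,B)$. Then $F(\theta^\circ)\le\kappa/2+o(1)$. Using $\hat\mu$ and (∗), estimate $F$ to within $o(1)$ on all of $\mathcal G$; the same evaluations serve every $\theta$. This gives a set $\Theta\subset\mathcal G$ that contains $\theta^\circ$ and on which $F\le\kappa'/2$. Output the centers of a smallest cover of $\Theta$ by balls of radius $r'$. We must bound the size of this cover.

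*A large cover forces a nearly regular simplex.* Fix a large integer $\ell$. If $2^N$ balls do not suffice, we can choose $N$ points of $\Theta$ successively, each farther than $r'$ from the centroid of every nonempty subset of its predecessors. Color each pair by its squared distance, rounded down to a multiple of $1/\ell$. For $N=N(\ell,D)$, Ramsey's theorem gives a subsequence $\theta_1,\dots,\theta_\ell$ whose squared distances all lie in some interval $[2\rho^2,2\rho^2+1/\ell]$.

Let $\zeta$ be its centroid and $v_i=\theta_i-\zeta$. Then

$$\langle v_i,v_j\rangle=\rho^2\mathbf 1\{i=j\}+O(1/\ell).$$

In particular, the Gram matrix has bounded operator norm. The distance from $\theta_\ell$ to the centroid of its predecessors is $|v_\ell|\,\ell/(\ell-1)>r'$. Hence $r''\le\rho\le2D$ for large $\ell$.

*Such a simplex contradicts (10).* Put $u=\zeta/|\zeta|$, and write $x=x_uu+y$ with $y\perp u$. The weight $W_\zeta$ depends only on $x_u$, and

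$$\log W_{\theta_i}=\log W_\zeta+|v_i|^2/2-\langle v_i,u\rangle(x_u-|\zeta|)-\langle v_i,y\rangle.\tag{11}$$

Let $G=\ell^{-1}\sum_i\min(W_{\theta_i},B)$, and let $\bar G=\mathbb E[G\mid x_u]$ under $\mathbb P$. The Gram bound gives $|\nabla_yG|\le C/\sqrt\ell$. By the Gaussian Poincaré inequality, the conditional variance of $G$ is at most $C/\ell$.

Put $T=\ell^{1/4}$ and $\Sigma=\{1/T\le W_\zeta\le T\}$. By (8), $\mathbb P(\Sigma)\le2T\mu$. Hence

$$\mathbb E_\nu[|G-\bar G|;\Sigma]\le CT/\sqrt\ell.$$

By (8), and by (9) with $j=1$ and $T'=T^{1/3}$, we also have $\nu(\Sigma^c)\le CT^{-1/3}$.

Since $|\zeta|=R+O(1)$, the definition of $W_\zeta$ gives $x_u-|\zeta|=O(1)$ on $\Sigma$. The Gram bound gives $\ell^{-1}\sum_i|\langle v_i,u\rangle|\le C/\sqrt\ell$. The map $t\mapsto\min(e^t,B)$ is Lipschitz, so (11) implies that $\bar G\ge\psi_\rho(W_\zeta)-C/\sqrt\ell$ on $\Sigma$.

Finally, $\psi_\rho$ is increasing, so (8) gives $\mathbb E_\nu\psi_\rho(W_\zeta)\ge\mathbb E\psi_\rho(U)-o(1)$. Altogether,

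$$\kappa'/2\ge\mathbb E_\nu G\ge\mathbb E\psi_\rho(U)-C\ell^{-1/12}-o(1).$$

This contradicts (10) for a sufficiently large fixed $\ell$. □

## 6 SAMPLERS ATTAINING THE BOUNDS

### 6.1 A Heavy-Tailed Correction

Given $\zeta\ne0$, put $u=\zeta/|\zeta|$. Write $x=(R-s)u+y$ with $y\perp u$, and call $s$ the *depth* of $x$. Define

$$q_\zeta(x)\propto\frac1{1+s^2}\exp\Big\{-\frac{|y|^2}2+r\big||y|-\sqrt k\big|\Big\}.$$

The depth is Cauchy. The radial factor protects against all transverse shifts of length at most $r$, in the spirit of the normalized maximum likelihood of Shtarkov (1987). Its Gaussian expectation is bounded uniformly in $d$, by concentration of the norm. Therefore

$$\frac{\varphi}{\mu q_\zeta}\le C(1+s^2)e^{Rs-s^2/2}\le Ce^{Rs}.\tag{12}$$

**Proposition 5** Fix $r>0$ and $\eta\in(0,1)$, and suppose that $|\zeta-\theta^*|\le r$. For $z_0\ge0$ and $s_0=z_0/(2R)$,

$$\int_{A\cap\{s>s_0\}}\frac{\varphi^2}{\mu^2q_\zeta}\le C+C\sqrt L\,\exp\sup_{z\ge z_0}\Big\{ra(z)-(1-\eta)\frac{z^2}{16L}\Big\}.$$

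*Proof.* By (7), $\theta^*=(R+O(1))u+ve$, where $e\perp u$ is a unit vector and $0\le v\le r$. Split the integral according to whether $\sqrt k\langle e,y/|y|\rangle>a(2Rs)$.

At depth $s$, this inequality has probability at most $e^{-2Rs}$, by (3). By (12), the region where it holds contributes at most

$$C\int_0^\infty(1+s^2)e^{2Rs-s^2}e^{-2Rs}\,ds\le C.$$

On the other region, $v\langle e,y\rangle\le ra(2Rs)+r\big||y|-\sqrt k\big|$. Hence

$$\varphi_{\theta^*}/q_\zeta\le C\exp\{ra(2Rs)-(1-\eta)s^2/2\}.$$

Integrate this bound against $\mathbf 1_A\varphi^2/(\mu^2\varphi_{\theta^*})$, whose total mass is at most $\kappa\sqrt{\pi L}$. For $z=2Rs$ we have $s^2/2=z^2/(16L)$, which gives the claim. □

### 6.2 Variance Minimization at Small Depth

*Proof of Theorems 1(b) and 2(b).* Let $f_\theta$ denote $\varphi_\theta$ for Theorem 1 and $\tilde\varphi_\theta$ for Theorem 2. In the latter case, take $\kappa=2K$, any $r_2>\sqrt{\log\kappa}$, and $\theta^*$ with $M(f_{\theta^*})\le K$. Choose $r>\sqrt{\log\kappa}$ and $\eta>0$ so that

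$$\lambda=\frac{1-\eta}{(1+\eta)^3}\ge\frac12,\qquad r/\lambda\le r_2.$$

The learner has three steps.

1. Run Propositions 3 and 4. Let $\bar q$ be the uniform mixture of the $q_\zeta$ over the candidates.
2. Split $\lfloor n/2\rfloor$ draws from $\bar q$ into $C(L+d\log(dL))$ batches. Choose $\hat\theta\in\mathcal G$ to minimize the median of the batch averages of
$$Y_\theta=\mathbf 1_{A\cap\Omega}\frac{\varphi^2}{\mu^2f_\theta\bar q}.$$
The unknown factor $\mu^{-2}$ does not affect this choice.
3. Output the defensive mixture $\widehat Q=(\varphi+\bar q+f_{\hat\theta})/3$, as in Hesterberg (1995). If a step cannot be completed within the budget, output $\varphi$.

Suppose that Step 1 succeeds. Use the coordinates $(s,y)$ of a candidate $\zeta$ within distance $r$ of $\theta^*$. Then $\bar q\ge cq_\zeta$. Every $\theta\in\mathcal G$ has the form $(R+O(1))u+v_\theta$, with $v_\theta\perp u$ and $|v_\theta|\le D'$ for a constant $D'$. For a large constant $C_1$, put

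$$z_0=\frac{(\log n-C_1\sqrt L)_+}{1+\eta},\qquad s_0=\frac{z_0}{2R},\qquad h=D'\sqrt{2z_0}.$$

Let $E_\theta=\{s\le s_0,\ \langle v_\theta,y\rangle\ge-h\}$. On this set, $\varphi/(\mu f_\theta)\le Ce^{(R+C)s_0+h}$. Together with (12), this gives

$$0\le Y_\theta\mathbf 1_{E_\theta}\le Ce^{z_0+Cs_0+h}\le Ce^{(1+\eta)z_0}.$$

The batch size exceeds 40 times the last bound, because $\log d\le\sqrt L$ and $n\ge(dL)^C$.

Put $J_\theta=\mathbb E_{\bar q}[Y_\theta;E_\theta]$. If $J_\theta\ge1$, Chebyshev's inequality shows that a batch average of $Y_\theta\mathbf 1_{E_\theta}$, and hence of $Y_\theta$, is at least $J_\theta/2$ with probability at least $0.9$. By Markov's inequality, a batch average of $Y_{\theta^\circ}$ is at most $CM(f_{\theta^*})$ with probability at least $0.9$. Taking medians and a union bound gives

$$J_{\hat\theta}\le CM(f_{\theta^*}),$$

except with probability $e^{-2L}$.

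We now bound $M(\widehat Q)$ on four regions.

- Outside $\Omega$, the component $\varphi$ bounds the contribution by $3\mathbb P(\Omega^c)/\mu^2=o(1)$.
- On $\Omega\cap E_{\hat\theta}$, the component $f_{\hat\theta}$ bounds it by $3J_{\hat\theta}$.
- On $\{s\le s_0\}\setminus E_{\hat\theta}$, use (12) and $\mathbb P(s\le s_0)\le e^{-L+Rs_0}$. The contribution is at most $Ce^{z_0}e^{-h^2/(2D'^2)}=C$.
- On $\{s>s_0\}$, use Proposition 5.

For $z\ge z_0$, the number $z'=(1+\eta)z+C_1\sqrt L$ is at least $\log n$. It also satisfies $z'^2\le(1+\eta)^3z^2+CL$. The supremum in Proposition 5 is therefore at most $\lambda\Psi_{r_2}(\log n)+C$.

The failure events have total probability at most $3e^{-2L}$, and $M(\widehat Q)\le3/\mu$ always. Consequently,

$$\overline{\mathbb E}M(\widehat Q)\le CM(f_{\theta^*})+C\sqrt L\,e^{\lambda\Psi_{r_2}(\log n)}.$$

This proves Theorem 1(b). For Theorem 2(b), (5) gives $\Psi_{r_2}(\log n)\le-\omega\le-\log L$, so both terms are bounded. □

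*Proof of the upper bounds in Theorem 3.* Run the learner of Theorem 1(b) with budget $(dL)^C$. Then average $N$ fresh IS replications from $\widehat Q$. The result is unbiased, with relative variance at most $\overline{\mathbb E}M(\widehat Q)/N$. Take $N$ of order $\sqrt L\,e^{\Psi_{r_2}(0)}$. The biased estimator is that of Proposition 3. □

**Remark 2** One may stop after the CE stage and output $(\varphi+q_{\hat m})/2$, with $r=D$. Inequality (12) and Proposition 5 with $z_0=0$ give

$$\overline{\mathbb E}M(\widehat Q)\le C\sqrt L\,e^{C\min(\sqrt d,L^{1/3})}.$$

The candidate list serves only to obtain the exact constant in the exponent.

### 6.3 Higher Moments

*Proof of Theorem 2(c).* Take the parameter in the hypothesis as $\theta^*$. Jensen's inequality gives $M(\tilde\varphi_{\theta^*})\le K$, so Section 5 applies. By (2), $\mathbb E_\nu W_{\theta^*}^{1+\beta}\le C$.

Let $\zeta=\hat m$, and suppose that Proposition 3 succeeds. Choose $\eta>0$ with $(1+\beta)(1-\eta)>1$. Apply (9) with $T'=T^{1-\eta}$ and $(j+1)\eta\ge3$. For $T\ge1$, this gives

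$$\nu(W_\zeta>T)\le CT^{-(1+\beta)(1-\eta)}+CT^{-2}.\tag{13}$$

Let $\widehat W$ be $W_\zeta$ with $\mu$ replaced by $\hat\mu$, and define

$$q\propto\frac{\varphi_\zeta}{1+\log^2\widehat W}.$$

Under $\varphi_\zeta$, the variable $\log\widehat W$ is Gaussian with standard deviation $|\zeta|=R+O(1)$. The normalizing constant is therefore at most $C/\sqrt L$. By (13),

$$M(q)\le C\,\mathbb E_\nu\big[W_\zeta(1+\log^2W_\zeta)\big]\le C.$$

Output $(\varphi+q)/2$. The failure event contributes at most $2e^{-2L}/\mu=o(1)$ to the expectation. □
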